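\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsmath}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}

\begin{document}
\title[]{Point identification with discrete instruments in a treatment effect model with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a treatment effect model in which selection follows a random coefficients equation and need not be monotone. Gautier and Hoderlein identify the joint distribution of each potential outcome and the first-stage coefficients using an instrument whose support covers that of the latent index. We show that this distribution can be identified when all instruments are discrete, for example integer valued, without analyticity or independence between coefficients. Suppose that the slopes are smoothly distributed, the intercept satisfies Carleman's condition, and at least one instrument is discrete. Then identification holds if and only if the support of the instruments goes to infinity in every direction, up to sign. For integer valued instruments, neither finitely many derivatives nor stretched exponential tails suffice. Our general criterion contains the large support result and also covers some discrete designs without any smoothness. Finally, we correct an earlier claim about instruments with bounded support.
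\end{abstract}

\maketitle

\section{Introduction}
The instruments used to evaluate a program are often counts, dates, or amounts in whole units. Individuals also differ in how they weigh one instrument against another, so a change in the instruments can move some of them into treatment and others out of it. This violates the monotonicity condition of Imbens and Angrist (1994). Heckman and Vytlacil (2005) propose a selection equation with random coefficients to describe such behavior, and Gautier and Hoderlein (2011) (GH henceforth) analyze it. Their main result, Theorem 3.1, identifies the joint distribution of each potential outcome and the random coefficients. It rests on a special instrument whose support contains the support of the rest of the selection index.

When the index is continuously distributed, this rules out a discrete special instrument. Such an instrument reveals the distribution of the index on a grid only, and in the related model of Magnac and Maurin (2008) it leads to bounds. Work subsequent to GH weakens the conditions on the other instruments, or replaces variation in the instruments by quasi-analyticity of unknown functions (Gautier (2020), Gaillac and Gautier (2021)). We know of no point identification result with a discrete special instrument in a class which allows arbitrary smooth local changes of the distribution of the unobservables.

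In this paper, we obtain the conclusion of GH with no continuous instrument at all. The idea is that a grid for one instrument becomes a fine grid for its ratio to a second instrument when the latter is large. The limiting choices reveal the slopes, and the successive corrections to the limit reveal all conditional moments of the intercept. Theorem \ref{th:main} turns this into a criterion for arbitrary supports, of which the large support result of GH is a special case. Theorem \ref{th:iff} gives a necessary and sufficient condition on the support as soon as one instrument is discrete. Theorem \ref{th:rough} dispenses with smoothness for some discrete special instruments. It also shows that the part of the theorem of GH which allows a bounded special instrument is incorrect, and provides a replacement. Theorem \ref{th:rect} settles all designs in which each instrument ranges over an interval of real numbers or of integers. Theorems \ref{th:smooth} and \ref{th:tail} show that our smoothness and tail conditions leave little room for improvement.

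\section{The Theoretical Setup}
We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm, $\Sph^{k-1}$ for the unit sphere of $\R^k$, and $F_\xi$ for the CDF of a random vector $\xi$. The total variation of a complex measure $\sigma$ is the measure $|\sigma|$, and $\|\sigma\|$ is its mass. We use the usual multi-index notation $a^\alpha$, $\alpha!$, $|\alpha|$, $\partial^\alpha$. A sequence is $O(\delta_n^\infty)$ if it is $O(\delta_n^k)$ for every $k$. The constant $C$ can change from line to line.

\subsection{Relaxing large support}
Ichimura and Thompson (1998) and Gautier and Kitamura (2013) identify the random coefficients binary choice model when the regressors have full support. Like Lewbel (2007), GH impose large support on one instrument, which is their condition (A4). The other instruments either have full support, or vary in an open set while their coefficients have exponential moments. For the linear model to which (A4) reduces the problem, Masten (2018) and Gaillac and Gautier (2021) use moment determinacy, and the latter paper allows countable supports. Gaillac and Gautier (2021) and Gautier (2020) also treat binary choice without a special regressor. They then use quasi-analytic classes, in which a function is determined by its derivatives at one point. Navjeevan, Pinto and Santos (2023) characterize identification in a broad class of potential outcomes models through the closure of the range of a linear map. Our conditions are stated directly on the support of the instruments.

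We borrow several ideas. Strichartz (1982) recovers moments along a hyperplane by differentiating with respect to its slope, and removes the resulting polynomial ambiguity by its behavior at infinity; see also Boman and Lindskog (2009). Carleman's condition is combined with sets of directions on which no homogeneous polynomial vanishes in B\'elisle, Mass\'e and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007). Gaillac and Gautier (2021) note that dividing a linear model by a regressor exchanges the roles of the intercept and a slope. These arguments start from continuous families of parallel hyperplanes. With discrete instruments no such family is observed.

\subsection{The model}
Let $Y_0,Y_1$ be the potential outcomes and $\Delta=Y_1-Y_0$. We observe $Y$, $D$ and the instruments $Z=(T,W)$, where $T=Z_1$, $W=(Z_2,\dots,Z_L)$, $L\ge2$, and
\begin{align}
&Y=Y_0+\Delta D,\label{m1}\\
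&D=\ind\{\Theta+\Gamma\cdot W<T\}.\label{m2}
\end{align}
The vector $V=(\Theta,\Gamma)$, with $\Gamma=(\Gamma_2,\dots,\Gamma_L)$, is unobserved. This is the normalized model to which Theorem 3.1 of GH applies: our $\Theta$, $\Gamma$ and $Z$ are their $-\overline{\Theta}$, $\overline{\Gamma}_{2-L}$ and $\overline{Z}$. As in that theorem, any transformation of the instruments is known or has been identified beforehand. Everything can be read conditionally on covariates, which we omit. We maintain the following assumption throughout.

\begin{ass}\label{as:ind}
$Z$ is independent of $(Y_d,V)$ for $d=0,1$.
\end{ass}

Let $S$ be the support of $Z$. For $z=(t,w)\in\R^L$, with $w=(w_2,\dots,w_L)$, let $H_z=\{(\theta,\gamma):\theta+\gamma\cdot w<t\}$. The distribution of $(Y,D)$ given $Z=z$ consists of the probabilities
\begin{equation}\label{data}
\PP(Y_1\le y,\,V\in H_z)\quad\text{and}\quad\PP(Y_0\le y,\,V\notin H_z),\qquad y\in\R.
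\end{equation}
Like GH, we regard them as known for every $z\in S$. An instrument is \emph{discrete} if it takes finitely many values in each bounded interval. When all instruments are discrete, every point of $S$ has positive probability.

A \emph{structure} is a distribution of $(Y_0,Y_1,V)$. Two structures are observationally equivalent if \eqref{data} is the same for both at every $z\in S$. A parameter is \emph{identified} if it has the same value in any two observationally equivalent structures which satisfy the maintained assumptions. By the distribution of $\xi$ \emph{on an event} $E$ we mean the measure $B\mapsto\PP(\{\xi\in B\}\cap E)$.

\subsection{Identifying Assumptions}
We restrict the tails of some coefficients and, for some results, the smoothness of the others. A \emph{split} is an invertible linear change of coordinates $V\mapsto(U,A)\in\R^m\times\R^q$, with $m\ge1$ and $q=L-m\ge0$. The leading case is $(U,A)=(\Gamma,\Theta)$.

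\begin{ass}\label{as:tail}
All moments of $\|A\|$ are finite and $\sum_{k\ge1}\E[\|A\|^{2k}]^{-1/(2k)}=\infty$.
\end{ass}

This is Carleman's condition. It holds if $\E[\exp(c\|A\|)]<\infty$ for some $c>0$, and it is void if $q=0$. For $d=0,1$ and $\tau\in\R$, define the complex measure
$$\nu_{d,\tau}(B)=\E\left[e^{i\tau Y_d}\ind\{(U,A)\in B\}\right].$$

\begin{ass}\label{as:smooth}
For every $d$ and $\tau$, $\nu_{d,\tau}(du,da)=f(u,a)\,du\,\lambda(da)$ for some $\sigma$-finite measure $\lambda$ and some measurable $f$ which is $C^\infty$ in $u$ and satisfies, for all $k$ and $\beta$,
$$\iint(1+\|a\|)^k\,|\partial_u^\beta f(u,a)|\,du\,\lambda(da)<\infty .$$
\end{ass}

Assumption \ref{as:smooth} holds if each $(Y_d,V)$ is a finite mixture of nondegenerate Gaussian vectors. It also allows compactly supported densities, heavy tails for $U$, and discrete $A$ or $Y_d$. The growth of the derivatives with their order is unrestricted, so the assumption does not permit analytic or quasi-analytic continuation.

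We now turn to the support. Given a split, write $\Theta+\Gamma\cdot w=U\cdot x_U(w)+A\cdot x_A(w)$ and let
$$\Sigma=\left\{\frac{(x_U(w),\,t,\,x_A(w))}{\|x_U(w)\|}:\ (t,w)\in S,\ x_U(w)\ne0\right\}\subseteq\Sph^{m-1}\times\R\times\R^q .$$
A point $(\omega,s,\epsilon)$ of $\Sigma$ corresponds to the selection rule $\omega\cdot U+\epsilon\cdot A<s$. What matters is how $\Sigma$ approaches the rules with $\epsilon=0$.

\begin{definition}\label{def:reach}
Let $(\omega,s)\in\Sph^{m-1}\times\R$ and $e\in\R^q$.
\begin{enumerate}[(i)]
\item $e$ is a \emph{direction} at $(\omega,s)$ if there are positive $\delta_n\to0$ and $(\omega_n,s_n,e_n)\to(\omega,s,e)$ such that $(\omega_n,s_n,\delta_ne_n)\in\Sigma\cup(-\Sigma)$.
\item $e$ is a \emph{fine direction} at $(\omega,s)$ if there are a bounded open interval $I\ni s$, an affine map $\ell:\R\to\R^q$ with $\ell(s)=e$, a set $\Sigma'\in\{\Sigma,-\Sigma\}$, positive $\delta_n\to0$, and $h_n=O(\delta_n^\infty)$ with the following property. For every $n$ and $r\in I$, there is $r'$ such that $|r-r'|\le h_n$ and $(\omega,r',\delta_n\ell(r'))\in\Sigma'$.
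\item $(\omega,s)$ is \emph{reached} (resp. \emph{finely reached}) if its set of directions (resp. fine directions) is nonempty and no nonzero homogeneous polynomial vanishes on this whole set.
\end{enumerate}
\end{definition}

When $q=1$, one nonzero direction is enough in (iii). Both properties in (iii) are unchanged when $(\omega,s)$ is replaced by $(-\omega,-s)$.

\section{Identification of the Marginals of Potential Outcomes}
\subsection{A Criterion for Arbitrary Supports}\label{sec:crit}
All our identification results follow from the next theorem.

\begin{theorem}\label{th:main}
Fix a split and maintain Assumption \ref{as:tail}. Let $\OO$ be the set of finely reached points. If Assumption \ref{as:smooth} is also maintained, $\OO$ can instead be the interior in $\Sph^{m-1}\times\R$ of the set of reached points. The following holds for $d=0,1$.
\begin{enumerate}[(i)]
\item If $\{\omega\}\times J\subseteq\OO$ for an unbounded open interval $J$, the distribution of $(Y_d,\omega\cdot U,A)$ on $\{\omega\cdot U\in J\}$ is identified.
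\item If $\{\omega\}\times(\R\setminus\{0\})\subseteq\OO$ for a dense set of $\omega$, the distribution of $(Y_d,V)$ on $\{U\ne0\}$ is identified.
\item If $\{\omega\}\times\R\subseteq\OO$ for a dense set of $\omega$, $F_{Y_d,V}$ is identified.
\end{enumerate}
\end{theorem}

The large support result of GH is a special case which needs no smoothness. The role of their (A4) is to make \eqref{data} available for every real $t$, so that $S$ can be taken to be the product of $\R$ and the support of $W$. If the latter has an interior point $w^0$, take $U=\Theta+\Gamma\cdot w^0$ and $A=\Gamma$. Then $\Sigma$ contains $(1,s,\epsilon)$ for all $s$ and all small $\epsilon$, so every $e$ is a fine direction at every point. If $W$ has full support, take $U=V$ and $q=0$.

The new cases are those where the rules with $\epsilon=0$ are only approached. Take $S=\Z^2$ and $(U,A)=(\Gamma,\Theta)$. For $w>0$, selection takes the form $\Gamma+\Theta/w<t/w$. Under Assumption \ref{as:smooth}, as $w\to\infty$, we have for every $k$
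$$\E\left[\left.e^{i\tau Y}D\,\right|Z=(t,w)\right]=\sum_{j=0}^k\frac{(-1)^j}{j!\,w^j}\,\partial_s^j\,\E\left[e^{i\tau Y_1}\Theta^j\ind\{\Gamma<s\}\right]\Big|_{s=t/w}+O(w^{-k-1}).$$
Identification at infinity (Chamberlain (1986)) uses the first term, from which the intercept is absent. Our proof uses all the terms.

\subsection{A Necessary and Sufficient Condition With a Discrete Instrument}
Let $S_\infty\subseteq\Sph^{L-1}$ be the set of limit points of $\pm z/\|z\|$ as $\|z\|\to\infty$ in $S$.

\begin{theorem}\label{th:iff}
Maintain Assumptions \ref{as:tail} and \ref{as:smooth} with $(U,A)=(\Gamma,\Theta)$. If $S_\infty=\Sph^{L-1}$, then $F_{Y_d,V}$ is identified for $d=0,1$. If at least one instrument is discrete, the condition $S_\infty=\Sph^{L-1}$ is also necessary.
\end{theorem}

The condition holds for $\Z^L$ and for $\N\times\Z^{L-1}$. It holds for any sequence which tends to infinity with dense directions, however sparse it is. In particular, there can be a single value of $T$ for each value of $W$. No moment of the slopes is required. In the necessity part, the other instruments and the shape of the joint support are arbitrary. That part remains true if any given finite number of moments of $\Gamma$ are assumed to exist.

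\subsection{Identification Without Smoothness}
The next result restricts nothing but the tails of the intercept. It allows atoms and singular distributions.

\begin{theorem}\label{th:rough}
Maintain Assumption \ref{as:tail} with $(U,A)=(\Gamma,\Theta)$.
\begin{enumerate}[(i)]
\item Let $S=S_1\times\R^{L-1}$. The distributions of $(Y_d,V)$ on $\{\Gamma\ne0\}$, $d=0,1$, are identified if and only if $S_1$ is unbounded. If $S_1$ is bounded, identification fails even when $V$ has a known nondegenerate Gaussian distribution.
\item The same distributions are identified if $S\supseteq\{t_j:j\ge1\}\times\Z^{L-1}$, where $t_j$ increases to infinity and $t_{j+1}-t_j=O(t_j^{-k})$ for every $k$.
\end{enumerate}
\end{theorem}

In the identified cases, $F_{Y_d,V}$ is obtained when $\PP(\Gamma=0)=0$. Individuals with $\Gamma=0$ respond to $T$ alone, so their intercept cannot be located within a gap of its support. In (ii), all instruments can be discrete. For example, $T$ can be the logarithm of a positive count.

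Theorem 3.1 of GH is also stated with (A4) replaced by a condition (A4'). It requires that there be no unknown functions, that $\E[\exp(R|\Theta|)]<\infty$ for all $R$, and that the conditional support of $T$ have an interior point. Part (i) shows that this is not sufficient. Take $T$ uniform on $[-1,1]$, $W$ an independent Gaussian vector, $V$ Gaussian, and the bounded outcomes used in our proof. All hypotheses of GH then hold, including both of their alternative conditions on $W$, and $F_{Y_1,V}$ is not identified. The difficulty is that a CDF known on an interval does not determine any open piece of the characteristic function. When $W$ has full support, the support of $T$ has to be unbounded, and it need not have an interior point.

\subsection{Rectangular Supports}
Let $\mathcal{G}$ be the class of structures such that $\E[\exp(R\|V\|)]<\infty$ for all $R$ and every $\nu_{d,\tau}$ has a density in the Schwartz space. These structures satisfy Assumptions \ref{as:tail} and \ref{as:smooth} for every split. Light tails for the slopes allow most of the instruments to be bounded.

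\begin{theorem}\label{th:rect}
Let $S=S_1\times\dots\times S_L$, where each $S_l$ is a closed interval or a set of consecutive integers, bounded or not. In the class $\mathcal{G}$, $F_{Y_0,V}$ and $F_{Y_1,V}$ are identified if and only if every $S_l$ is infinite and one of the following holds:
\begin{enumerate}[(a)]
\item $S_1=\R$;
\item for some $l\ge2$, $S_1$ and $S_l$ are unbounded, and at least one of them is unbounded both above and below.
\end{enumerate}
Moreover, if $S=\N^L$, the distributions of $(Y_d,V)$ on $\{\max_l\Gamma_l>0\}$ are identified in $\mathcal{G}$.
\end{theorem}

Case (a) is the familiar large support design. The theorem shows that, among these supports, (b) is the only alternative to it.

\subsection{Treatment Effects}
Suppose that $F_{Y_0,V}$ and $F_{Y_1,V}$ are identified and that the outcomes are integrable. The generalization of the marginal treatment effect introduced by GH,
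$$\mathrm{UCATE}(v)=\E[Y_1|V=v]-\E[Y_0|V=v],$$
is then identified for almost every $v$, as are the quantile effects conditional on $V$. For any $z,z'\in\R^L$, so are the shares of compliers $\{V\in H_{z'}\setminus H_z\}$ and of defiers $\{V\in H_z\setminus H_{z'}\}$, and the average effect in each group which has positive probability. The mean outcome under a policy which sets the instruments to $z$ is $\E[Y_0]+\E[\mathrm{UCATE}(V)\ind\{V\in H_z\}]$. Integer valued instruments can therefore identify the effects of policies with fractional values which never occur in the data.

\section{Sharpness of the Assumptions}
In this section, we show that Assumptions \ref{as:smooth} and \ref{as:tail} cannot be replaced in Theorem \ref{th:iff} by their natural weakenings. We call two structures a \emph{reversing pair} if they are observationally equivalent, have bounded outcomes and the same distribution of $V$, and their UCATEs are opposite and not almost surely zero.

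\subsection{Smoothness of the Slopes}
Finitely many derivatives are not enough for a lattice, nor for any support whose points get close to each other at most polynomially fast.

\begin{theorem}\label{th:smooth}
Suppose that, for some $K>0$, $\|z-z'\|\ge(2+\|z\|)^{-K}$ for all distinct $z,z'\in S$. For every integer $k\ge0$, there is a reversing pair in which $V$ is Gaussian and the density of each $\nu_{d,\tau}$ is a multiple of the density of $V$ plus a compactly supported $C^k$ function.
\end{theorem}

This also explains the rate in Definition \ref{def:reach} (ii). Without smoothness, the conclusion of Theorem \ref{th:rough} (ii) holds for $S=\{t_j\}\times\Z^{L-1}$ when $t_j=\log j$. It fails when $t_j=j^{c}$, however small $c>0$ is.

\subsection{Tails of the Intercept}
The condition $\E[\exp(|\Theta|^\kappa)]<\infty$ implies Carleman's condition when $\kappa\ge1$. No smaller exponent suffices, even if $W$ has full support.

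\begin{theorem}\label{th:tail}
Suppose that $S\subseteq\Z\times\R^{L-1}$. For every $\kappa\in(0,1)$, there is a reversing pair in which Assumption \ref{as:smooth} holds with $(U,A)=(\Gamma,\Theta)$, $\Gamma$ is Gaussian, and $\E[\exp(|\Theta|^\kappa)]<\infty$.
\end{theorem}

Our results for discrete instruments use arbitrarily large values of the instruments. By Theorems \ref{th:iff} to \ref{th:rect}, this cannot be avoided in the classes that we consider. We make no claim about rates of estimation.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Constructing Observationally Equivalent Structures}
For an integrable function $f$ on $\R^L$, let $\HH f(z)=\int_{H_z}f(v)\,dv$. We call $f$ a \emph{null function} if it is real, is not zero almost everywhere, and $\HH f=0$ on $S$.

\begin{lemma}\label{le:pair}
Let $f$ be a null function and $p$ a positive probability density with $|f|\le Cp$. There is a reversing pair in which $V$ has density $p$ and the density of each $\nu_{d,\tau}$ is a linear combination of $p$ and $f$. If $f\in C_c^\infty(\R^L)$, then $p$ can be any Gaussian density, and the pair then belongs to $\mathcal{G}$.
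\end{lemma}

\noindent{\bf Proof.} Let $V$ have density $p$, $Y_0=0$, and $Y_1\in\{-1,1\}$ with $\E[Y_1|V]=\pm f(V)/(Cp(V))$. For $z\in S$ and $y\in\{-1,1\}$, both signs give $\PP(Y_1=y,V\in H_z)=\HH p(z)/2$. The densities of $\nu_{0,\tau}$ and $\nu_{1,\tau}$ are $p$ and $p\cos\tau\pm i(f/C)\sin\tau$.\hfill$\square$\medskip

For $N\ge L$, let $\mathcal{E}_N$ be the space of real $C^\infty$ functions $f(\theta,\gamma)$ which vanish for $|\theta|$ large and satisfy $|\partial_\theta^j\partial_\gamma^\beta f|\le C_{j,\beta}(1+\|\gamma\|)^{-N-|\beta|}$ for all $j$ and $\beta$. The next lemma extends the classical construction of functions which are invisible from finitely many directions (see Smith, Solmon and Wagner (1977)).

\begin{lemma}\label{le:poly}
Let $f_0\in\mathcal{E}_N$ and let $Q$ be a real polynomial of degree $n$ on $\R^L$. There is $f\in\mathcal{E}_N$, with support contained in that of $f_0$, such that $\HH f=Q\,\partial_t^n\HH f_0$.
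\end{lemma}

\noindent{\bf Proof.} For $f\in\mathcal{E}_N$, we have $\partial_t\HH f(t,w)=\int f(t-\gamma\cdot w,\gamma)\,d\gamma$. Let $X$ be a constant or linear vector field, and apply the divergence theorem to $fX$ on $H_z\cap\{\|\gamma\|<r\}$. The flux through $\{\|\gamma\|=r\}$ is $O(r^{L-1-N})$, which tends to $0$. Hence
$$\HH(\mathrm{div}(fX))(t,w)=\int\big(f\,X\cdot(1,w)\big)(t-\gamma\cdot w,\gamma)\,d\gamma .$$
The coordinate fields and the field $X(v)=v$ give
\begin{equation}\label{eq:ops}
\HH(\partial_\theta f)=\partial_t\HH f,\qquad\HH(\partial_{\gamma_l}f)=w_l\,\partial_t\HH f,\qquad\HH(\mathrm{div}(fv))=t\,\partial_t\HH f .
\end{equation}
The three operations on $f$ preserve $\mathcal{E}_N$ and do not enlarge the support. For $j+|\beta|\le n$, we have $t^jw^\beta\partial_t^n=(t^j\partial_t^j)(w\partial_t)^\beta\partial_t^{\,n-j-|\beta|}$, and $t^j\partial_t^j$ is a polynomial in $t\partial_t$. The result follows by linearity.\hfill$\square$\medskip

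The last lemma is the classical nonuniqueness in the interior problem of tomography (see Natterer (1986)).

\begin{lemma}\label{le:int}
If $T$ is bounded, there is a null function in $C_c^\infty(\R^L)$.
\end{lemma}

\noindent{\bf Proof.} Suppose that $|T|\le R$. Take a nonzero real $\psi\in C_c^\infty((R^2,\infty))$ with $\int_0^\infty\psi(s^2)\,ds=0$. For $j\ge1$, polar coordinates give $\int_{\R^2}\psi^{(j)}(r+\|y\|^2)\,dy=-\pi\psi^{(j-1)}(r)$. So every one-dimensional marginal of the radial function $(-\pi)^{-L}\psi^{(L)}(\|x\|^2)$ on $\R^{2L+1}$ is $s\mapsto\psi(s^2)$. Let $f$ be the marginal of this function on $\R^L$. Then $\HH f(t,w)=\int_{-\infty}^{t/\|(1,w)\|}\psi(s^2)\,ds$. This vanishes for $|t|\le R$ and is not identically zero.\hfill$\square$

\section*{Appendix 2: Proofs}
\noindent{\bf Proof of Theorem \ref{th:main}.}
Take two observationally equivalent structures which satisfy the assumptions, and fix $d$ and $\tau$. Let $\sigma$ be the difference of their measures $\nu_{d,\tau}$, and let $c_\sigma=\sigma(\R^L)$. All moments of $\|a\|$ under $|\sigma|$ are finite. By \eqref{data},
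\begin{equation}\label{eq:obs}
\begin{aligned}
\sigma\{\omega\cdot u+\epsilon\cdot a<s\}&=(1-d)\,c_\sigma&&\text{if }(\omega,s,\epsilon)\in\Sigma,\\
\sigma\{\omega\cdot u+\epsilon\cdot a\le s\}&=d\,c_\sigma&&\text{if }(\omega,s,\epsilon)\in-\Sigma.
\end{aligned}
\end{equation}
Define $M_\alpha(\omega,s)=\int a^\alpha\ind\{\omega\cdot u<s\}\,d\sigma$. Steps 1 and 2 show, for the two choices of $\OO$, that if $\{\omega\}\times J\subseteq\OO$, then
\begin{equation}\label{eq:goal}
\partial_s^{|\alpha|+1}M_\alpha(\omega,\cdot)=0\ \text{ on }J\text{ in the sense of distributions, for every }\alpha.
\end{equation}

\emph{Step 1: reached points, under Assumption \ref{as:smooth}.}
Using the sum of the two measures $\lambda$, we can write $\sigma=f(u,a)\,du\,\lambda(da)$ with $f$ as in that assumption. Let
$$G_a(\omega,s)=\int_{\omega\cdot u<s}f(u,a)\,du=\int_{\omega\cdot u<0}f(u+s\omega,a)\,du .$$
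For $\lambda$-almost every $a$ and all $j$, $\partial_s^jG_a(\omega,s)=\int_{\omega\cdot u<s}(\omega\cdot\nabla_u)^jf(u,a)\,du$. This is continuous in $(\omega,s)$ and bounded by $C_j\sum_{|\beta|=j}\int|\partial_u^\beta f(u,a)|\,du$. By dominated convergence, all $\partial_s^jM_\alpha$ are continuous on $\Sph^{m-1}\times\R$. Let
$$P(\omega,s,\epsilon)=\sigma\{\omega\cdot u+\epsilon\cdot a<s\}=\int G_a(\omega,s-\epsilon\cdot a)\,\lambda(da).$$
Taylor's formula gives, for every $k$ and uniformly in $(\omega,s)$,
\begin{equation}\label{eq:taylor}
P(\omega,s,\epsilon)=\sum_{|\alpha|\le k}\frac{(-\epsilon)^\alpha}{\alpha!}\,\partial_s^{|\alpha|}M_\alpha(\omega,s)+O(\|\epsilon\|^{k+1}).
\end{equation}
The hyperplanes $\{\omega\cdot u+\epsilon\cdot a=s\}$ have no $|\sigma|$-mass. By \eqref{eq:obs}, $P$ thus takes values in $\{0,c_\sigma\}$ on $\Sigma\cup(-\Sigma)$.

Take $(\omega,s)\in\OO$, a direction $e$ at this point, and a sequence as in Definition \ref{def:reach} (i). By \eqref{eq:taylor} with $k=0$, $M_0(\omega,s)\in\{0,c_\sigma\}$. This holds throughout the open set $\OO$, so $M_0$ is locally constant there. For large $n$, $(\omega_n,s_n)\in\OO$, and both $P(\omega_n,s_n,\delta_ne_n)$ and $M_0(\omega_n,s_n)$ belong to $\{0,c_\sigma\}$. Their difference tends to $0$, so it equals $0$ for large $n$.

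Let $k\ge1$ and suppose that $\partial_s^{|\alpha|}M_\alpha=0$ on $\OO$ whenever $1\le|\alpha|<k$. Evaluate \eqref{eq:taylor} at $(\omega_n,s_n,\delta_ne_n)$, divide by $(-\delta_n)^k$, and let $n\to\infty$. We obtain
$$\sum_{|\alpha|=k}\frac{e^\alpha}{\alpha!}\,\partial_s^kM_\alpha(\omega,s)=0$$
for every direction $e$ at $(\omega,s)$. Since this point is reached, all coefficients of this homogeneous polynomial vanish. By induction, $\partial_s^{|\alpha|}M_\alpha=0$ on $\OO$ for all $\alpha\ne0$. This proves \eqref{eq:goal}.

\emph{Step 2: finely reached points.}
Take $s\in J$ and a fine direction at $(\omega,s)$, with $I,\ell,\Sigma',\delta_n,h_n$ as in Definition \ref{def:reach} (ii). Let $c$ be the right-hand side of \eqref{eq:obs} for $\Sigma'$, and let $\sigma_n$ be the restriction of $\sigma$ to $\{\|a\|\le\delta_n^{-1/2}\}$. By Markov's inequality,
\begin{equation}\label{eq:trunc}
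\int\|a\|^j\,d|\sigma-\sigma_n|=O(\delta_n^\infty)\quad\text{for every }j\ge0.
\end{equation}
For fixed $(u,a)$, write $b(r)=a\cdot\ell(r)=b_0+b_1r$. For large $n$, $|\delta_nb_1|\le1/2$ whenever $\|a\|\le\delta_n^{-1/2}$. For such $a$ and $0\le\delta\le\delta_n$, the quantity $r-\omega\cdot u-\delta b(r)$ has the same sign as $r-\rho(\delta)$, where
$$\rho(\delta)=\frac{\omega\cdot u+\delta b_0}{1-\delta b_1}.$$
Given $r\in I$, take $r'$ as in the definition. By \eqref{eq:obs}, one of $\sigma_n\{\rho(\delta_n)<r'\}$ and $\sigma_n\{\rho(\delta_n)\le r'\}$ is within $\|\sigma-\sigma_n\|$ of $c$. Therefore
$$\big|\sigma_n\{\rho(\delta_n)<r\}-c\big|\le|\sigma_n|\{|\rho(\delta_n)-r|\le h_n\}+\|\sigma-\sigma_n\| .$$
By Fubini's theorem, the integral over $r$ of the first term on the right is at most $2h_n\|\sigma\|$. Hence, for $\phi\in C_c^\infty(I)$,
\begin{equation}\label{eq:test}
\int g(\delta_n)\,d\sigma_n=c\int\phi+O(\delta_n^\infty),\qquad\text{where }g(\delta)=\int_{\rho(\delta)}^\infty\phi(r)\,dr .
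\end{equation}
We have $\rho'=b(\rho)/(1-\delta b_1)$ and, since $b$ is affine, $(\phi b^{j+1})^{(j)}=b\,(\phi b^j)^{(j)}+jb_1(\phi b^j)^{(j-1)}$. Induction on $j\ge1$ gives
$$g^{(j)}(\delta)=-(1-\delta b_1)^{-j}\,(\phi b^j)^{(j-1)}(\rho(\delta)).$$
So $|g^{(j)}(\delta)|\le C_j\|a\|^j$, uniformly in $u$ and $\delta\le\delta_n$. Also, for all $j\ge0$,
$$g^{(j)}(0)=\int(\phi b^j)^{(j)}(r)\,\ind\{\omega\cdot u<r\}\,dr .$$
We expand $g$ in \eqref{eq:test}, and use \eqref{eq:trunc} and $b^j/j!=\sum_{|\alpha|=j}a^\alpha\ell^\alpha/\alpha!$. For every $k$, this yields
$$\sum_{|\alpha|\le k}\frac{\delta_n^{|\alpha|}}{\alpha!}\int(\phi\,\ell^\alpha)^{(|\alpha|)}(r)\,M_\alpha(\omega,r)\,dr=c\int\phi+O(\delta_n^{k+1}).$$
The integrals do not depend on $n$, so we can compare powers of $\delta_n$. In the sense of distributions on $I$, we find that $M_0(\omega,\cdot)=c$ and
$$\sum_{|\alpha|=k}\frac{\ell^\alpha}{\alpha!}\,\partial_s^kM_\alpha(\omega,\cdot)=0\qquad\text{for }k\ge1 .$$
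Fix $k\ge1$. Since $(\omega,s)$ is finely reached, we can choose fine directions $e_1,\dots,e_N$ such that $(e_j^\alpha)_{j\le N,\,|\alpha|=k}$ is an invertible square matrix. With the associated maps $\ell_j$, the matrix $(\ell_j(r)^\alpha)$ has a smooth inverse for $r$ near $s$. Hence $\partial_s^kM_\alpha(\omega,\cdot)=0$ near $s$ for $|\alpha|=k$. As $s\in J$ is arbitrary, \eqref{eq:goal} follows.

\emph{Step 3: proof of (i).}
By \eqref{eq:goal} and left continuity, $M_\alpha(\omega,\cdot)$ is a polynomial on $J$. It is bounded and $J$ is unbounded, so it is constant. For every Borel set $B\subseteq J$, all moments of the complex measure $\mu_B=\sigma\{\omega\cdot u\in B,\ a\in\cdot\,\}$ on $\R^q$ therefore vanish.

The case $\tau=0$ and $B=J$ shows that $m_k=\E[\|A\|^{2k}\ind\{\omega\cdot U\in J\}]$ is the same in the two structures. For general $\tau$ and $B$, we thus have $\int\|a\|^{2k}d|\mu_B|\le2m_k$, and $\sum_km_k^{-1/(2k)}=\infty$ by Assumption \ref{as:tail}. Carleman's theorem states that a finite positive measure on $\R$ whose even moments $s_{2k}$ are finite and satisfy $\sum_ks_{2k}^{-1/(2k)}=\infty$ is determined by its moments (see Schm\"udgen (2017), Chapter 4). The positive and negative parts of the real part of $\mu_B$ have the same moments. By Carleman's theorem they have the same one-dimensional projections, so they are equal. The same is true of the imaginary part. Hence $\mu_B=0$ for all $B$ and $\tau$, which proves (i).

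\emph{Step 4: proof of (ii) and (iii).}
In case (iii), part (i) shows that the Fourier transform of $\sigma$ vanishes at $(\xi\omega,\zeta)$ for all $\xi\in\R$, $\zeta\in\R^q$ and a dense set of $\omega$. By continuity, $\sigma=0$. In case (ii), part (i) applied to the two half-lines gives, for a dense set of $\omega$,
$$\int e^{i\xi\omega\cdot u+i\zeta\cdot a}\,\ind\{\omega\cdot u\ne0\}\,d\sigma=0 .$$
By Fubini's theorem, almost every $\omega^0\in\Sph^{m-1}$ satisfies $|\sigma|\{u\ne0,\ \omega^0\cdot u=0\}=0$. Let $\omega\to\omega^0$ within the dense set. By dominated convergence, the Fourier transform of $\ind\{u\ne0\}\sigma$ vanishes at $(\xi\omega^0,\zeta)$. By continuity, it vanishes everywhere. Since $\tau$ is arbitrary, (ii) and (iii) follow.\medskip

\noindent{\bf Proof of Theorem \ref{th:iff}.}
\emph{Sufficiency.} Here $\Sigma=\{(w,t,1)/\|w\|:(t,w)\in S,\ w\ne0\}$. Given $(\omega,s)$, there are a sign $\varsigma$ and points $z_n=(t_n,w_n)\in S$ such that $\|z_n\|\to\infty$ and $\varsigma z_n/\|z_n\|\to(s,\omega)/\sqrt{1+s^2}$. Then $\delta_n=1/\|w_n\|\to0$ and $\varsigma\delta_n(w_n,t_n)\to(\omega,s)$, so $\varsigma$ is a direction at $(\omega,s)$. Every point is thus reached, and Theorem \ref{th:main} (iii) applies.

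\emph{Necessity.} Suppose that $Z_l$ is discrete and that the closed symmetric set $S_\infty$ is not the whole sphere. Let $\mathbf{n}=(1,0,\dots,0)$. Choose a nonzero real odd function $g\in C^\infty(\Sph^{L-1})$ which vanishes on a neighborhood of $S_\infty\cup\{\pm\mathbf{n}\}$.

The hemispherical transform maps $h$ to $\zeta\mapsto\int_{\eta\cdot\zeta>0}h(\eta)\,d\eta$. It multiplies the spherical harmonics of odd degree $k$ on $\Sph^{L-1}$ by a nonzero number of exact order $k^{-L/2}$, so it is a bijection of the odd $C^\infty$ functions (Rubin (1999), Gautier and Kitamura (2013)). Let $h$ be the odd preimage of $g$. By oddness,
$$g(\zeta)=\int_{\eta_1>0}\mathrm{sign}(\eta\cdot\zeta)\,h(\eta)\,d\eta .$$
Substitute $\eta(\gamma)=(1,-\gamma)/\|(1,\gamma)\|$, and let $b(\gamma)=2h(\eta(\gamma))\|(1,\gamma)\|^{-L}$. For $z=(t,w)\ne0$, this gives $2g(z/\|z\|)=\int\mathrm{sign}(t-\gamma\cdot w)\,b(\gamma)\,d\gamma$. The choice $z=\mathbf{n}$ shows that $\int b=0$, and therefore
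$$\int\ind\{\gamma\cdot w<t\}\,b(\gamma)\,d\gamma=g(z/\|z\|).$$

Let $f_0(\theta,\gamma)=\psi(\theta)b(\gamma)$, with $\psi\in C_c^\infty((-1,1))$ real and nonzero. Then $f_0\in\mathcal{E}_L$, because $b(\gamma)$ is the value at $(1,-\gamma)$ of a smooth function on $\R^L\setminus\{0\}$ which is homogeneous of degree $-L$. For $\|z\|>1$,
$$\HH f_0(z)=\int\psi(\theta)\,g\left(\frac{z-\theta\mathbf{n}}{\|z-\theta\mathbf{n}\|}\right)d\theta .$$
The distance from $z/\|z\|$ to $S_\infty$ tends to $0$ as $\|z\|\to\infty$ in $S$. Hence there is $R$ such that $\HH f_0$ vanishes on a neighborhood of every $z\in S$ with $\|z\|>R$. On the rest of $S$, the coordinate $z_l$ takes finitely many values $c_1,\dots,c_n$. Let $Q(z)=(z_l-c_1)\cdots(z_l-c_n)$.

Fix $j\ge0$. By Lemma \ref{le:poly} applied to $\partial_{\gamma_2}^jf_0\in\mathcal{E}_{L+j}$, and by \eqref{eq:ops}, there is $f\in\mathcal{E}_{L+j}$ such that
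$$\HH f=Q\,w_2^j\,\partial_t^{n+j}\HH f_0 .$$
This vanishes on $S$. The continuous function $\partial_t^{n+j}\HH f_0=\HH(\psi^{(n+j)}b)$ is not identically zero, by the Cram\'er--Wold theorem. So $\HH f$ is not identically zero, and $f$ is a null function. Apply Lemma \ref{le:pair} with $p$ proportional to $e^{-\theta^2}\|(1,\gamma)\|^{-L-j}$. The resulting structures satisfy Assumptions \ref{as:tail} and \ref{as:smooth} and $\E[\|\Gamma\|^j]<\infty$, and they have different $F_{Y_1,V}$.\medskip

\noindent{\bf Proof of Theorem \ref{th:rough}.}
The statements for bounded $S_1$ follow from Lemmas \ref{le:int} and \ref{le:pair}. For the others, we check the condition of Theorem \ref{th:main} (ii). Let $s\ne0$, and let $I\ni s$ be a bounded open interval whose closure does not contain $0$.

(i) Take nonzero $t_n\in S_1$ of constant sign $\varsigma$ with $|t_n|\to\infty$, and any $\omega$. For $r\in I$, let $w=(t_n/r)\omega$. Then $(t_n,w)\in S$ and
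$$(w,t_n,1)/\|w\|=\varsigma\,\mathrm{sign}(s)\,(\omega,r,r/t_n).$$
So $\varsigma s\ne0$ is a fine direction at $(\omega,s)$, with $\delta_n=1/|t_n|$, $\ell(r)=\varsigma r$ and $h_n=0$.

(ii) The vectors $\omega=w^0/\|w^0\|$ with $w^0\in\Z^{L-1}\setminus\{0\}$ are dense. Let $\varsigma=\mathrm{sign}(s)$ and $\delta_n=1/(n\|w^0\|)$. Since $(t_j,\varsigma nw^0)\in S$, we have $(\omega,\varsigma\delta_nt_j,\varsigma\delta_n)\in\varsigma\Sigma$ for all $j$ and $n$. For large $n$ and every $r\in I$, there is $j$ such that $t_j\le|r|/\delta_n<t_{j+1}$. The gaps are bounded, so $t_j\ge c/\delta_n$, where $c>0$ depends on $I$ only. Thus $|r-\varsigma\delta_nt_j|\le\delta_n(t_{j+1}-t_j)=O(\delta_n^\infty)$, uniformly in $r\in I$. So $\varsigma$ is a fine direction at $(\omega,s)$, with $\ell$ constant.\medskip

\noindent{\bf Proof of Theorem \ref{th:rect}.}
\emph{Sufficiency.} Under (b), take $U=\Gamma_l$ and $A=(\Theta,(\Gamma_j)_{j\ne l})$. Write $w_{-l}$ for $w$ without $w_l$. For $(t,w)\in S$ with $w_l\ne0$, the point $(1,\,t/w_l,\,(1,w_{-l})/w_l)$ belongs to $\Sigma\cup(-\Sigma)$.

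For every $s$, there are $t_n\in S_1$ and $x_n\in S_l$ such that $x_n$ has a constant sign $\varsigma$, $|x_n|\to\infty$, and $t_n/x_n\to s$. Indeed, if $s=0$, we keep $t_n$ fixed. If $s\ne0$, (b) lets us choose $x_n$ so that $sx_n$ tends to an infinite end of $S_1$, and we let $t_n$ be an integer nearest to $sx_n$. Hence $\varsigma(1,w_{-l})$ is a direction at $(1,s)$ for every $w_{-l}\in\prod_{j\ne1,l}S_j$. Each $S_j$ is infinite, so a homogeneous polynomial which vanishes at all these directions is zero. Every point is thus reached, and Theorem \ref{th:main} (iii) applies.

If (a) holds and (b) does not, then $S_2,\dots,S_L$ are bounded and infinite, so they are nondegenerate intervals. This case was treated in Section \ref{sec:crit}.

If $S=\N^L$, the argument for (b) applies to every $l\ge2$ and every $s>0$. Theorem \ref{th:main} (i) with $J=(0,\infty)$ identifies the distribution of $(Y_d,V)$ on each event $\{\Gamma_l>0\}$, and hence on their union.

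\emph{Necessity.} By Lemma \ref{le:pair}, it suffices to find a null function in $C_c^\infty(\R^L)$ whenever the condition fails. If $S_1$ is bounded, we use Lemma \ref{le:int}. If $S_l$ is finite for some $l\ge2$, we use Lemma \ref{le:poly} with a nonzero real $f_0\in C_c^\infty(\R^L)$ and $Q(z)=\prod_{c\in S_l}(w_l-c)$. The resulting $f$ is nonzero because $\partial_\theta^nf_0$, and hence $\partial_t^n\HH f_0$, is not identically zero.

In the remaining cases, $S_1$ is unbounded and both (a) and (b) fail. We find an open ball which meets none of the boundaries of the $H_z$, $z\in S$. Any nonzero real smooth function with support in this ball and zero integral is then a null function. If $S_2,\dots,S_L$ are bounded, we take a small ball around $(\theta_0,0)$, where $\theta_0\notin S_1$. Otherwise, since (b) fails, none of $S_1,\dots,S_L$ is unbounded on both sides. So there are signs $\varsigma_l$ and $R>0$ such that $\varsigma_lz_l\ge-R$ on $S$ for all $l$. On the open set where $\varsigma_1\theta<-LR$ and $-1<\varsigma_1\varsigma_l\gamma_l<0$ for all $l\ge2$, we have, for every $z\in S$,
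$$\varsigma_1(t-\theta-\gamma\cdot w)>-R+LR-(L-1)R=0 .$$
We take any ball in this set.\medskip

\noindent{\bf Proof of Theorem \ref{th:smooth}.}
By Lemma \ref{le:pair}, it suffices to construct a compactly supported null function of class $C^k$. We start from a function whose transform is small on $S$, and correct it near each hyperplane.

Let $\br{z}=2+\|z\|$. By a volume comparison, the number of points of $S$ in a ball centered at $0$ grows at most polynomially with its radius. Increasing $K$, we can therefore assume that $K$ is an integer and that $\sum_{z\in S}\br{z}^{-K}<1/2$. Let $v_z=(\theta_z,\gamma_z)$ be the point of the boundary of $H_z$ closest to the origin. The intervals with centers $\|v_z\|$ and radii $\br{z}^{-K}$ have total length less than $1$. So there is $R\in[1,2]$ such that $\big|R-\|v_z\|\big|>\br{z}^{-K}$ for all $z\in S$. Let $B$ be the closed ball with center $0$ and radius $R$, and let $S'=\{z\in S:\|v_z\|<R\}$. If $f$ has support in $B$ and zero integral, then $\HH f=0$ on $S\setminus S'$.

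Let $N=(2K+3)(k+L)+K$. Take a real $\psi\in C_c^\infty((-1,1))$ with $\psi^{(N)}(0)=1$, and a real smooth $\chi$ with support in the unit ball of $\R^{L-1}$ and $\int\chi=1$. Let $\eta\in(0,1)$, to be chosen below. For $z=(t,w)\in S'$, let $\rho_z=\br{z}^{-K-1}$, $\delta_z=\eta\br{z}^{-2K-2}$, and
$$g_z(\theta,\gamma)=\frac{1}{\delta_z\rho_z^{L-1}}\,\psi^{(N+1)}\left(\frac{\theta+\gamma\cdot w-t}{\delta_z}\right)\chi\left(\frac{\gamma-\gamma_z}{\rho_z}\right).$$
The function $g_z$ has zero integral. Its support is within distance $\delta_z+\rho_z\|w\|+\rho_z\le\br{z}^{-K}$ of $v_z$, so it is contained in $B$. The volume of this support is at most $C\delta_z$. Each derivative contributes a factor of at most $C\eta^{-1}\br{z}^{2K+3}$, so
\begin{equation}\label{eq:ck}
\|g_z\|_{C^k}\le C_\eta\br{z}^{(2K+3)(k+L)}=C_\eta\br{z}^{N-K}.
\end{equation}

For $z'=(t',w')$, integrating in $\theta$ gives
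\begin{equation}\label{eq:cross}
\HH g_z(z')=\rho_z^{1-L}\int\psi^{(N)}\left(\frac{t'-t-\gamma\cdot(w'-w)}{\delta_z}\right)\chi\left(\frac{\gamma-\gamma_z}{\rho_z}\right)d\gamma .
\end{equation}
In particular, $\HH g_z(z)=1$. Now let $z'\in S'\setminus\{z\}$ and suppose that $\HH g_z(z')\ne0$. Since $\|\gamma\|\le2$ in the integral, $|t'-t|\le\delta_z+2\|w'-w\|$. Also $\delta_z\le\|z'-z\|/4$, so $\|w'-w\|\ge\|z'-z\|/4$. The separation assumption further gives
$$\br{z'}\le\br{z}+\|z'-z\|\le2\br{z}^{K+1}\|z'-z\| .$$
We integrate \eqref{eq:cross} by parts $N$ times in the direction of $w'-w$, and obtain
\begin{equation}\label{eq:off}
|\HH g_z(z')|\le C\left(\frac{\delta_z}{\rho_z\|w'-w\|}\right)^N\le C\eta^N\br{z'}^{-N},
\end{equation}
where $C$ does not depend on $\eta$, $z$ or $z'$.

Let $f_0(\theta,\gamma)=\psi^{(N+1)}(2\theta)\chi(2\gamma)$. It is nonzero, has support in $B$, and has zero integral. The same integration by parts gives $|\HH f_0(z')|\le C(1+\|w'\|)^{-N}$. On $S'$, we have $|t'|\le2(1+\|w'\|)$, and thus $|\HH f_0(z')|\le C\br{z'}^{-N}$.

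Consider the Banach space of real families $(c_z)_{z\in S'}$ with norm $\sup_z\br{z}^N|c_z|$. By \eqref{eq:off}, the operator $c\mapsto\big(\sum_{z\ne z'}c_z\HH g_z(z')\big)_{z'\in S'}$ has norm at most $C\eta^N\sum_z\br{z}^{-N}\le C\eta^N$. For small $\eta$, this is less than $1$. The Neumann series then gives $c$ in this space such that
$$\sum_{z\in S'}c_z\,\HH g_z(z')=\HH f_0(z')\qquad\text{for all }z'\in S'.$$
By \eqref{eq:ck}, the series in $f=f_0-\sum_zc_zg_z$ converges in $C^k$. The function $f$ has support in $B$ and zero integral, and $\HH f=0$ on $S'$, hence on $S$. Finally, the supports of the $g_z$ have total volume at most $C\eta$. For small $\eta$, they do not cover $\{f_0\ne0\}$, so $f\ne0$.\medskip

\noindent{\bf Proof of Theorem \ref{th:tail}.}
We use the aliasing of frequencies which differ by $2\pi$. Fix $\kappa'\in(\kappa,1)$. Since $1/\kappa'>1$, there is a nonzero smooth $\varphi_0$ with support in $[1,2]$ such that $|\varphi_0^{(j)}|\le C^{j+1}(j!)^{1/\kappa'}$ for all $j$ (H\"ormander (1990), Section 1.3). Let $\varphi(\xi)=\varphi_0(\xi)-\varphi_0(\xi-2\pi)$, which has support in $[1,9]$, and let
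$$f(\theta,\gamma)=\int e^{i\xi\theta}\,i\xi^L\varphi(\xi)\,e^{-\xi^2\|\gamma\|^2/2}\,d\xi .$$
This is a Schwartz function. Integrating first in $\theta$ and then in $\gamma$ gives
\begin{align*}
\HH f(t,w)&=\iint e^{i\xi(t-\gamma\cdot w)}\,\xi^{L-1}\varphi(\xi)\,e^{-\xi^2\|\gamma\|^2/2}\,d\gamma\,d\xi\\
&=(2\pi)^{(L-1)/2}\,e^{-\|w\|^2/2}\,(1-e^{2\pi it})\int e^{i\xi t}\varphi_0(\xi)\,d\xi .
\end{align*}
This vanishes for $t\in\Z$ and is not identically zero. So the real or the imaginary part of $f$ is a null function.

For complex $\xi$ within distance $1/10$ of $[1,9]$, we have $|\xi^Le^{-\xi^2\|\gamma\|^2/2}|\le Ce^{-\|\gamma\|^2/4}$. Cauchy's inequalities, the Leibniz rule, and $j$ integrations by parts give
$$|\theta|^j|f(\theta,\gamma)|\le C^{j+1}(j!)^{1/\kappa'}e^{-\|\gamma\|^2/4}\qquad\text{for all }j.$$
Taking for $j$ the integer part of a small multiple of $|\theta|^{\kappa'}$ yields $|f|\le C\exp(-c|\theta|^{\kappa'}-\|\gamma\|^2/4)$ for some $c>0$. Apply Lemma \ref{le:pair} with $p$ proportional to this bound. Both $p$ and $f$ satisfy the conditions of Assumption \ref{as:smooth} with $(u,a)=(\gamma,\theta)$ and $\lambda$ the Lebesgue measure. Under $p$, $\Gamma$ is Gaussian and $\E[\exp(|\Theta|^\kappa)]<\infty$.

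\end{document}
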